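# LETTING THE COVARIATE SHIFT COMPOUND: HOW MODEL COLLAPSE ENABLES REJECTION FINE-TUNING TO LEARN DENSE PARITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rejection fine-tuning favors prompts that the model already answers correctly. This covariate shift is normally discarded when the next round draws fresh prompts. We study what happens when the model is also fitted to the accepted prompts and writes the next batch itself. Our policy has one table per position, its chain of thought (CoT) has group multiplication built in, and the verifier can be called on any prompt. For a suitable polynomial batch size $N$ and inverse-polynomial exploration rate $\nu$, we prove that this loop learns every parity on $d$ bits in polynomial time. It uses outcome rewards alone, starts from any policy in the class, and becomes accurate on all inputs simultaneously. The same holds for read-once products over any finite group, in time polynomial in the input length, alphabet size and group order.

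The sampling noise responsible for model collapse is essential. Start from a parity whose support differs from the target's in $\Omega(d)$ coordinates. With fixed uniform prompts, the procedure needs exponentially many verifier calls. With self-generated prompts and an infinite batch, it stays at chance forever. For polynomial $N\gg d^2$ and polynomial $1/\nu$, we locate the transition up to a logarithmic factor: learning takes polynomial time if $N\nu d$ is at most a small constant, and superpolynomial time if $N\nu d=\omega(\log d)$.

## 1 INTRODUCTION

How far reinforcement learning (RL) can carry a model beyond its pre-training data is a basic question about post-training. Anonymous (2027) study it by pre-training on one parity and rewarding another, whose support differs in $k$ coordinates. They observe that filtering for correct answers produces a *covariate shift*: the accepted data overrepresent prompts on which the old computation happens to be right. A model that recognizes these prompts can reuse its CoT on them.

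This mechanism works for nearby tasks. Their population analysis uses $\Theta(d^{k+1})$ features to reach accuracy $3/4$, or accuracy $1$ if the last pre-trained token is noisy. Some such cost is to be expected. When the $k$ coordinates are unknown, the candidate targets are pairwise orthogonal, so statistical query lower bounds apply (Blum et al., 1994).

In that analysis the shift lasts for one round, because prompts are then redrawn uniformly. An autoregressive model, however, can generate prompts as well as responses. Training on self-written, verified problems is already used in practice (Haluptzok et al., 2023; Zhao et al., 2025). This raises the following question:

*If the covariate shift is fed back into the model, can RL reach tasks that are arbitrarily far from the pre-training task?*

There are two reasons to doubt it. A model rewarded for solving its own prompts can simply repeat one that it knows. Moreover, repeated fitting to finite samples destroys diversity, a phenomenon called *model collapse* (Shumailov et al., 2024). We show that, in a tabular model of the parity setting, this loss of diversity is what makes learning possible.

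**Our contributions** We analyze finite-batch rejection fine-tuning on whole sequences. Each token is drawn uniformly with a small probability $\nu$. There is no difficulty schedule, diversity bonus or process reward.

- **Transfer across any mismatch.** For suitable $N$ and $\nu$, the procedure learns any parity from any initial policy in the class. It reaches expected worst-case error $\varepsilon$ with $\widetilde O(d^6/\varepsilon^3)$ verifier calls and $3d$ parameters. It also learns read-once products over arbitrary finite groups in polynomial time (Theorem 1).
- **Failure with fixed prompts.** Starting from a pre-trained parity and keeping prompts uniform, the same procedure needs $e^{\Omega(k)}$ verifier calls at every batch size (Theorem 2, part i).
- **Failure without collapse.** The freedom to write prompts is not sufficient. Take $k=\Omega(d)$ and $\nu=d^{-4}$. A batch of size $\lceil d^{2.5}\rceil$ learns in polynomial time, while a batch of size $d^4$ needs $e^{\Omega(d)}$ rounds (Theorems 1 and 2).

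To our knowledge, this is the first proof that the finite-sample collapse of a self-training loop can give an exponential speedup in learning a task.

## 2 RELATED WORK

**Reinforcement learning with outcome rewards.** Tsilivis et al. (2026) show that RL amplifies rare parity CoTs, and Anonymous (2027) extend their setting to a shifted target. Other analyses rely on easy training instances (Ran-Milo et al., 2026; Huang et al., 2026) or on an advantage for individually correct steps (Barzilai et al., 2026). Rubin and Ringel (2026) study tabular policies for iterated group multiplication. They find benign landscapes whose traversal can still be slow. In our parity setting, all prompts have the same length and, for $k\ge2$, no single step has any initial advantage.

**Curricula and queries.** Biased inputs help networks learn parities (Cornacchia and Mossel, 2023; Abbe et al., 2023). Rajaraman et al. (2026a,b) design algorithms that build their own curricula. Self-generated prompts give access to membership queries (Angluin, 1988), with which a purpose-built algorithm learns a parity in $d$ queries. Our result concerns whether ordinary rejection fine-tuning makes use of this access, and Theorem 2 shows that it can fail to. Abbe et al. (2021) also show that small batches can be more powerful than large ones, using networks constructed to simulate a given algorithm.

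**Model collapse and genetic drift.** Shumailov et al. (2024) describe collapse under recursive training, and Ferbach et al. (2024) study recursive training with curation. On each position's pair of prompt symbol and CoT step, our update is a variant of the univariate marginal distribution algorithm (Mühlenbein and Paaß, 1996). Its loss of diversity is genetic drift (Wright, 1931; Doerr and Zheng, 2020). The closest precursor we know is Chen and Yu (2009), who give experiments and a convergence model for a related algorithm on parity fitness functions. Their goal is one optimal string, whereas ours is a rule that answers every prompt.

## 3 FORMAL SETTING

Let $G$ be a finite group and $\Sigma$ a finite alphabet, each with at least two elements, and put $w=|\Sigma||G|$. A target is a *read-once product*

$$f(x)=\varphi_1(x_1)\varphi_2(x_2)\cdots\varphi_d(x_d),\qquad x\in\Sigma^d,$$

with unknown maps $\varphi_j:\Sigma\to G$. The *binary case* is $\Sigma=G=\{\pm1\}$. It contains the parity $\chi_S$, for which $\varphi_j(s)=s$ if $j\in S$ and $\varphi_j(s)=1$ otherwise. Taking $\Sigma=G=S_5$ includes an $\mathsf{NC}^1$-complete state-tracking problem (Barrington, 1989).

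**Autoregressive policy.** A state $\theta$ consists of distributions $p_j$ on $\Sigma$ and *rows* $\pi_j(\cdot\mid s)$ on $G$, for $j\in[d]$ and $s\in\Sigma$. The model first writes a prompt with independent symbols $x_j\sim p_j$. Starting from the identity $y_0$, it then writes the CoT

$$y_j=y_{j-1}a_j,\qquad a_j\sim\pi_j(\cdot\mid x_j).$$

Its answer is $y_d$. We evaluate it on prompts that it does not choose:

$$\mathrm{Err}(\theta)=\max_{x}\mathbb P\big(y_d\ne f(x)\mid x\big),\qquad \mathrm{Acc}(\theta)=\mathbb P_{x\sim\mathrm{Unif}}\big(y_d=f(x)\big).$$

**Pre-training.** The *pre-trained state* for a parity $\chi_{S_0}$ has uniform $p_j$, and its rows deterministically output $a_j=x_j$ for $j\in S_0$ and $a_j=1$ otherwise. It minimizes the next-token loss on uniform prompts followed by their running parities. For a new target $\chi_S$, the *mismatch* is $k=|S\triangle S_0|$.

**Remark 1.** In the binary case, this policy is a position-dependent logistic model, with infinite weights allowed as limits. Prompt positions use a constant feature. CoT position $j$ uses the features $y_{j-1}\mathbf 1\{x_j=1\}$ and $y_{j-1}\mathbf 1\{x_j=-1\}$. Unlike Anonymous (2027), we let every response have $d$ steps.

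**Post-training.** Fix a batch size $N$ and an exploration rate $0<\nu\le1/2$. One round of rejection fine-tuning (Zelikman et al., 2022) maps $\theta_t$ to $\theta_{t+1}$ as follows.

1. Generate $N$ independent sequences $(x,y)$. Each token is drawn uniformly with probability $\nu$, and from the model otherwise.
2. Accept the sequences with $y_d=f(x)$.
3. Minimize the next-token loss on the accepted sequences, prompts included.

Step 3 replaces each distribution by the corresponding empirical frequencies. A row used by no accepted sequence does not affect the loss and keeps its value. If nothing is accepted, the state is unchanged.

The *fixed-prompt variant* is identical, except that every $p_j$ stays uniform.

## 4 THEORETICAL ANALYSIS

### 4.1 Transfer across any mismatch

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon<1/2$ and*

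$$N\ge C\max\{d^2w^2/\varepsilon,\ \log(1/\nu)\}.$$

*Assume that one of the following holds:*

*(a) $N^2\nu d\le c$;*

*(b) we are in the binary case and $N\nu d\le c$.*

*Then, for every read-once product $f$, every initial state, and every*

$$t\ge T_0:=\Big\lceil C\Big(N^2+\frac{w}{N\nu^2}\Big)\log\frac{dw}{\varepsilon}\Big\rceil,$$

*we have $\mathbb E\,\mathrm{Err}(\theta_t)\le\varepsilon$. Moreover, with probability at least $1-2\varepsilon$, greedy decoding from $\theta_t$ computes $f$ on all of $\Sigma^d$.*

For parities, take $N=\Theta(d^2/\varepsilon)$ and $\nu=c/(Nd)$. This gives $\widetilde O(d^4/\varepsilon^2)$ rounds and $\widetilde O(d^6/\varepsilon^3)$ verifier calls. For general groups, taking $N=\Theta(d^2w^2/\varepsilon)$ and $\nu=c/(N^2d)$ gives bounds polynomial in $d$, $w$ and $1/\varepsilon$. Since the initial state is arbitrary, the theorem applies again after each later change of target.

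**Collapse selects a solution.** The reward can be exponentially flat, so reward improvement alone does not explain the theorem. We combine it with the decay of diversity. Every refit to a finite sample loses diversity. Filtering can restore it, but only to an extent controlled by the gain in reward, and reward is bounded.

The model is therefore driven toward a single accepted sequence. By the group structure, *every* accepted sequence extends to exactly one rule that is correct on all prompts. It does not matter where the collapse happens.

**Exploration fills in the rule.** Once the model mostly follows this rule on its own prompts, a changed prompt symbol is an almost isolated test of one row. The right step is accepted, and a wrong step is rejected unless another error cancels it. The model learns the remaining rows in this way and retains them while they are unused.

The resulting greedy CoT is also faithful. Its $j$-th token is the true partial product, up to a relabeling that depends only on $j$ (Lemma 1).

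Appendices A–D contain the proof.

### 4.2 Both feedback and collapse are needed

**Theorem 2.** *Start from the pre-trained state for $\chi_{S_0}$ and reward $\chi_S$, with mismatch $k\ge2$. Let $T\ge1$.*

*i) **Fixed prompts.** Put $\delta=e^{-k/54}$. For every $N$ and $\nu$, the fixed-prompt variant satisfies*

$$\mathbb P\Big(\max_{t\le T}\big|\mathrm{Acc}(\theta_t)-\tfrac12\big|>\delta\Big)\le 9TN\delta .$$

*ii) **Self-generated prompts.** Let $N\ge8$, and put*

$$\lambda=\max\big\{\min(1,N\nu),\ e^{-8T/N}\big\},\qquad \delta=e^{-\lambda k/54}.$$

*Then*

$$\mathbb P\Big(\max_{t\le T}\big|\mathrm{Acc}(\theta_t)-\tfrac12\big|>\delta\Big)\le 9TN\delta+2Te^{-N/8}.$$

*iii) **Infinite batch.** If empirical frequencies are replaced by population frequencies, then $\mathrm{Acc}(\theta_t)=1/2$ for all $t$, even with self-generated prompts.*

The two terms in $\lambda$ describe two ways for diversity to survive. Exploration may replenish it, or the run may be too short for sampling noise to remove it. Part iii) shows that the population limit misses the phenomenon entirely. The proof is in Appendix E.

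**Corollary 1.** *In the setting of Theorem 2, use self-generated prompts, fix $\varepsilon\in(0,1/2)$, and let $d\to\infty$. Assume $k\ge d/4$, $N\ge16Cd^2/\varepsilon$, and $N,1/\nu\le d^{O(1)}$.*

- *If $N\nu d\le c$, the expected worst-case error is at most $\varepsilon$ after polynomially many rounds.*
- *If $N\nu d/\log d\to\infty$, then over any polynomial number of rounds the accuracy stays $1/2+o(1)$ with probability $1-o(1)$.*

*Proof.* Apply Theorem 1(b) for the first claim. For the second, apply Theorem 2(ii), where $\lambda k=\omega(\log d)$. □

The quantity $2N\nu d$ is the expected number of exploratory tokens in a whole batch. In this regime, learning succeeds when it is a small constant and fails when it is superlogarithmic.

## 5 LIMITATIONS & DISCUSSION

The verifier must work on prompts written by the model. This is stronger access than a fixed labeled dataset, so Theorem 1 does not contradict lower bounds for uniform examples. Our policy has independent prompt symbols, no parameter sharing, and built-in multiplication in a known order. We prove nothing about transformers or GRPO. The proof also uses the fact that every accepted sequence extends to a correct rule. On other tasks, collapse could settle on a coincidence.

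We have not optimized the exponents. A logarithmic gap remains in Corollary 1, and we do not know whether condition (b) suffices for all groups.

Within these limits, the dependence on the mismatch disappears when the covariate shift is allowed to compound. Larger batches and more exploration, two natural defenses against collapse, can make the same learner exponentially slower.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments, and the proofs have not been independently checked.

## A PRELIMINARIES

**Notation.** Identify a sequence with its pairs $z_j=(x_j,a_j)$. These pairs are independent across positions. Their laws without and with exploration are

$$\bar\mu_j(s,a)=p_j(s)\pi_j(a\mid s),\qquad \mu_j(s,a)=\tilde p_j(s)\tilde\pi_j(a\mid s),$$

where $\tilde p_j=(1-\nu)p_j+\nu/|\Sigma|$ and $\tilde\pi_j=(1-\nu)\pi_j+\nu/|G|$. Write $\bar\mu$ and $\mu$ for the product laws.

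For a product law $\zeta$, let $J(\zeta)$ be its acceptance probability, and define its *diversity* by

$$H(\zeta)=\sum_j\big(1-\|\zeta_j\|_2^2\big).$$

The $j$-th term is the probability that two independent draws differ at position $j$. Abbreviate $J=J(\mu)$. Since $\mu_j\ge(1-\nu)^2\bar\mu_j$ pointwise,

$$H(\mu)\le H(\bar\mu)+4d\nu,\qquad \Lambda:=J(\bar\mu)-J\le2d\nu. \tag{1}$$

Exploration at the last token gives $J\ge\nu/|G|$.

A prime denotes a quantity after one round. Let $n\sim\mathrm{Bin}(N,J)$ be the number of accepted sequences, and call the round *active* if $n\ge1$. Conditioning on the index of the first acceptance gives

$$\mathbb E[n-1\mid n\ge1]\le NJ. \tag{2}$$

Given $n\ge1$, the accepted sequences are independent with law $Q=\mu(\cdot\mid\text{accepted})$, and $\bar\mu_j'$ is their empirical law at position $j$. Let $Q_j$ be the marginals of $Q$, and define

$$\Delta=\sum_j\mathrm{KL}(Q_j\|\mu_j),\qquad \Gamma=\mathbb E[J(\bar\mu')\mid n\ge1]-J.$$

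We will use the standard Hellinger bound: for distributions $P,P'$ and any event $E$,

$$\big|\sqrt{P(E)}-\sqrt{P'(E)}\big|\le\big\|\sqrt P-\sqrt{P'}\big\|_2\le\sqrt{\mathrm{KL}(P\|P')}. \tag{3}$$

**Solutions.** A *solution* is a tuple of maps $\psi_j:\Sigma\to G$ with $\psi_1(x_1)\cdots\psi_d(x_d)=f(x)$ for all $x$. Relative to $\psi$, a sequence *slips* at $j$ if $a_j\ne\psi_j(x_j)$. A sequence with no slip is accepted. By cancellation, a sequence with exactly one slip is rejected.

The next lemma uses the telescoping relabeling of Kilian (1988).

**Lemma 1.** *Every accepted sequence has no slip relative to exactly one solution $\psi$. This solution satisfies*

$$\psi_1(x_1)\cdots\psi_j(x_j)=\varphi_1(x_1)\cdots\varphi_j(x_j)\,h_j$$

*for elements $h_j\in G$ that do not depend on $x$.*

*Proof.* Let $(x^\circ,a^\circ)$ be accepted, and set

$$h_j=\big(\varphi_1(x_1^\circ)\cdots\varphi_j(x_j^\circ)\big)^{-1}a_1^\circ\cdots a_j^\circ,\qquad \psi_j(s)=h_{j-1}^{-1}\varphi_j(s)h_j.$$

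Both $h_0$ and $h_d$ are the identity. The products telescope, so $\psi$ is a solution of the stated form, and $\psi_j(x_j^\circ)=a_j^\circ$.

For uniqueness, replace $x_j^\circ$ by $s$. The value of $f$ and the other $d-1$ factors then determine $\psi_j(s)$. □

A state is *aligned* with a solution $\psi$ if

$$\beta:=\sum_j\mu_j\big(a_j\ne\psi_j(x_j)\big)\le\tfrac14 .$$

It is *aligned* if this holds for some solution.

## B ONE ROUND OF REJECTION FINE-TUNING

Population refitting increases reward by the usual expectation-maximization argument (Baum and Eagon, 1967; Dayan and Hinton, 1997). We need a finite-sample version with no error term.

**Lemma 2 (Reward).** *For every $n\ge1$, $\mathbb E[J(\bar\mu')\mid n]\ge Je^{\Delta}$. In particular, $\Gamma\ge J\Delta$.*

*Proof.* A draw from $\bar\mu'$ copies each position from an independently chosen accepted sequence. Condition on the chosen indices. They partition $[d]$ into blocks $B$ of positions copied from the same sequence. Averaged over the accepted sequences, the draw has law $R=\bigotimes_BQ_B$, where $Q_B$ is the marginal of $Q$ on $B$.

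On accepted sequences, $\mu=JQ$. Jensen's inequality gives

$$R(\text{accepted})=J\,\mathbb E_Q\Big[\frac{R(z)}{\mu(z)}\Big]\ge J\exp\Big(\sum_B\mathrm{KL}(Q_B\|\mu_B)\Big).$$

Because $\mu_B$ is a product law, $\mathrm{KL}(Q_B\|\mu_B)\ge\sum_{j\in B}\mathrm{KL}(Q_j\|\mu_j)$. The right side is therefore at least $Je^\Delta$ for every choice of indices. □

**Lemma 3 (Diversity).** *Every state satisfies*

$$\mathbb E[H(\bar\mu')\mid n\ge1]\le H(\bar\mu)+4d\nu-\frac{H(\mu)}{2N}+6N\Gamma .$$

*Proof.* Put $H^+=H(\bigotimes_jQ_j)$. Apply (3) to $Q_j^{\otimes2}$, $\mu_j^{\otimes2}$, and the event that the two draws differ. The triangle inequality in $\mathbb R^d$ then gives

$$\sqrt{H^+}\le\sqrt{H(\mu)}+\sqrt{2\Delta}.$$

Hence $H^+\le(1+\frac1{2n})H(\mu)+2(1+2n)\Delta$ for every $n\ge1$.

Two draws from an empirical law use the same sample with probability $1/n$. Thus

$$\mathbb E[H(\bar\mu')\mid n]=\Big(1-\frac1n\Big)H^+\le\Big(1-\frac1{2N}\Big)H(\mu)+6(n-1)\Delta .$$

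Average over $n$ using (2), and apply Lemma 2 and (1). □

Call a state *misdirected* if there are sets $C_j\subseteq\Sigma\times G$ such that $\sum_j\mu_j(C_j^c)\le1/4$ and $\prod_jC_j$ contains no accepted sequence.

**Lemma 4.** *A misdirected state has $\Gamma\ge1/(8N)$. Every state that is not aligned satisfies*

$$\frac{H(\mu)}{2N}+N\Gamma\ge\frac1{8N}. \tag{4}$$

*Proof.* A misdirected state has $J\le1/4$. If $NJ\le1/2$, then (2) gives $\mathbb P(n=1\mid n\ge1)\ge1/2$. When $n=1$ we have $J(\bar\mu')=1$, so $\Gamma\ge1/4$.

Suppose instead that $NJ>1/2$. Every accepted sequence leaves some $C_j$, so $\sum_jQ_j(C_j^c)\ge1$. By (3) and the triangle inequality, $1\le\frac12+\sqrt\Delta$. Therefore $\Gamma\ge J\Delta\ge1/(8N)$.

Inequality (4) is immediate if $H(\mu)>1/4$. Otherwise, let $z_j^\circ$ be a most likely pair under $\mu_j$. Since $\mu_j(z_j^\circ)\ge\|\mu_j\|_2^2$, we have $\sum_j\mu_j(z_j\ne z_j^\circ)\le1/4$. If $z^\circ$ were accepted, the state would be aligned by Lemma 1. So the state is misdirected, with $C_j=\{z_j^\circ\}$, and $N\Gamma\ge1/8$. □

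## C REACHING AN ALIGNED STATE

Throughout Appendices C and D we assume the hypotheses of Theorem 1, with $c$ sufficiently small and $C$ sufficiently large. Both cases imply $N\nu d\le c$.

In the binary case, define

$$\sigma_j=a_j\varphi_j(x_j),\qquad \rho_j=\mathbb E_{\mu_j}\sigma_j,\qquad \bar\rho_j=\mathbb E_{\bar\mu_j}\sigma_j,\qquad A_j=\prod_{i\ne j}\rho_i .$$

A sequence is accepted exactly when $\prod_j\sigma_j=1$. Consequently,

$$J=\frac{1+\prod_j\rho_j}{2},\qquad \frac{Q_j(z_j)}{\mu_j(z_j)}=\frac{1+\sigma_jA_j}{2J}. \tag{5}$$

**Lemma 5 (Cost of exploration).** *Every state that is not aligned satisfies*

$$4d\nu+N(8\Lambda-\Gamma)\le\frac1{16N}.$$

*Proof.* Under (a), use $\Lambda\le2d\nu$ and $\Gamma\ge0$. The left side is at most $20Nd\nu\le20c/N$.

Under (b), we show that

$$8\Lambda-\Gamma\le 10^4(d\nu)^2. \tag{6}$$

This bounds the left side by $(4c+10^4c^2)/N$, which suffices. Let $s_j$ be the sign of $\rho_j$, with $s_j=1$ if $\rho_j=0$. Then $\mu_j(\sigma_j\ne s_j)=(1-|\rho_j|)/2$.

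*Case 1: $\sum_j(1-|\rho_j|)\le1/2$.* If $\prod_js_j=1$, the state would be aligned with the solution $(s_j\varphi_j)_j$. It is therefore misdirected, with $C_j=\{\sigma_j=s_j\}$. Lemma 4 and (1) give $\Gamma\ge1/(8N)\ge16d\nu\ge8\Lambda$.

*Case 2: $\sum_j(1-|\rho_j|)>1/2$.* Put $M=\max_j|A_j|$. We have $|\bar\rho_j-\rho_j|\le4\nu$. Expanding $\prod_j\bar\rho_j$ around $(\rho_j)_j$ gives

$$2\Lambda\le4d\nu M+\sum_{\ell\ge2}\binom d\ell(4\nu)^\ell\le4d\nu M+(4d\nu)^2. \tag{7}$$

By (5), the ratio $u=Q_j/\mu_j$ is at most $1/J$, so $(\sqrt u-1)^2\ge J(u-1)^2/4$. Inequality (3) now yields

$$\mathrm{KL}(Q_j\|\mu_j)\ge\frac J4\,\mathrm{Var}_{\mu_j}(u)=\frac{A_j^2(1-\rho_j^2)}{16J}.$$

By Lemma 2, $16\Gamma\ge\sum_jA_j^2(1-\rho_j^2)$.

Choose $i$ with $|A_i|=M$. If $|\rho_i|\le1/2$, the $i$-th term of this sum is at least $3M^2/4$. Otherwise every $j$ has $|A_j|\ge|\rho_iA_i|\ge M/2$, and the case assumption makes the sum at least $M^2/8$. Either way, $\Gamma\ge M^2/128$. Together with (7),

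$$8\Lambda-\Gamma\le16d\nu M-\frac{M^2}{128}+64(d\nu)^2\le(8192+64)(d\nu)^2 .$$

This proves (6). □

**Proposition 1.** *From every initial state, the expected number of rounds until the state is aligned is at most*

$$T_1:=432N^2+\frac{2|G|}{N\nu}.$$

*Proof.* Consider the potential

$$\Phi=H(\bar\mu)+8N\big(1-J(\bar\mu)\big)\in[0,9N].$$

An inactive round leaves it unchanged. In a state that is not aligned, Lemmas 3, 4 and 5 give

$$\mathbb E[\Phi'-\Phi\mid n\ge1]\le4d\nu-\frac{H(\mu)}{2N}+6N\Gamma-8N(\Gamma-\Lambda)\le-\frac1{8N}+\frac1{16N}.$$

By optional stopping, the expected number of active rounds before alignment is at most $9N\cdot16N=144N^2$.

A round with $NJ>1/2$ is active with probability at least $1-e^{-1/2}>1/3$. The expected number of such rounds before alignment is thus at most $432N^2$.

In a round with $NJ\le1/2$,

$$\mathbb P(n=1)=NJ(1-J)^{N-1}\ge\frac{NJ}{2}\ge\frac{N\nu}{2|G|}.$$

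If $n=1$, Lemma 1 gives a solution for which the next state has $\beta\le2d\nu\le1/4$. The expected number of rounds of this second kind before alignment is therefore at most $2|G|/(N\nu)$. □

## D LEARNING THE REMAINING ROWS

Alignment concerns only the prompts that the model currently writes. We now control all rows. Fix a solution $\psi$, and measure slips and $\beta$ relative to it.

**Lemma 6 (Alignment persists).** *There is an absolute constant $c_1>0$ such that, whenever $\beta\le1/4$,*

$$\mathbb E\beta'\le\frac\beta2+2d\nu,\qquad \mathbb P(\beta'>1/4)\le e^{-c_1N}.$$

*Proof.* Let $Z$ count the slips of a generated sequence, and let $I$ indicate acceptance. We have $J\ge1-\beta$. An accepted sequence with a slip must contain a second slip, so independence across positions gives

$$\mathbb E[IZ]\le\mathbb E[Z(Z-1)]\le\beta^2.$$

Hence $\mathbb E_QZ\le\beta/3$.

In an active round, $\beta'$ is at most $2d\nu$ plus the average of $Z$ over the accepted sequences. An inactive round has probability at most $4^{-N}\le1/6$ and leaves $\beta$ unchanged. This proves the first claim.

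For the second, $2d\nu\le1/20$. So $\beta'>1/4$ requires the sum of $N$ independent copies of $Y=I(Z-1/5)$ to be positive. Now

$$\mathbb EY\le\frac1{16}-\frac3{20}<-\frac1{12},\qquad \mathbb Ee^{|Y|}\le e^{1/5+(e-1)\beta}\le2 .$$

Bernstein's inequality for subexponential variables gives the claim. □

**Lemma 7 (Each row improves).** *Fix $j$ and $s$, and let $b=1-\pi_j(\psi_j(s)\mid s)$. Whenever $\beta\le1/4$,*

$$\mathbb Eb'\le(1-\kappa)b+2\nu\beta,\qquad \kappa:=\frac{N\nu^2}{4w}.$$

*Proof.* Write $\tilde p=\tilde p_j(s)$ and $\tilde b=1-\tilde\pi_j(\psi_j(s)\mid s)$. Then

$$\tilde p\ge\frac\nu{|\Sigma|},\qquad \tilde b\le(1-\nu)b+\nu,\qquad 1-\tilde b=(1-\nu)(1-b)+\frac\nu{|G|}.$$

Let $P_0$ be the probability that a sequence is accepted, has $x_j=s$, and does not slip at $j$. Define $P_1$ in the same way, but with a slip at $j$, and put $P=P_0+P_1$. A sequence without slips is accepted, and a lone slip is rejected. Therefore

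$$P_0\ge\tfrac34\,\tilde p\,(1-\tilde b),\qquad P_1\le\tilde p\,\tilde b\,\beta .$$

Using $1-b\le(1-\tilde b)/(1-\nu)$, we obtain

$$(1-b)P_1\le\frac43\beta P_0\Big(b+\frac\nu{1-\nu}\Big)\le P_0\Big(\frac b3+2\nu\beta\Big). \tag{8}$$

The row is refitted with probability $v=1-(1-P)^N$. Given that it is refitted, $b'$ has mean $P_1/P$. By (8),

$$\mathbb Eb'=b-\frac vP\big(bP_0-(1-b)P_1\big)\le b-\frac{vP_0}{P}\Big(\frac{2b}3-2\nu\beta\Big).$$

Finally, $v\ge\frac12\min(1,NP)$, $P\le\tilde p$ and $N\nu\le1$. Hence

$$1\ge\frac{vP_0}{P}\ge\frac12\min\Big(\frac{P_0}{P},NP_0\Big)\ge\frac38\min\Big(\frac\nu{|G|},\frac{N\nu^2}{w}\Big)=\frac{3\kappa}2 .$$

Use the lower bound on the term containing $b$, and the upper bound on the term containing $\beta$. □

**Proof of Theorem 1.** The initial state is arbitrary, so by the Markov property it suffices to treat $t=T_0$.

By Proposition 1 and Markov's inequality, each block of $\lceil2T_1\rceil$ rounds reaches an aligned state with conditional probability at least $1/2$. For large $C$, alignment thus occurs by time $T_0/2$, except with probability $\varepsilon/4$.

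Condition on the history up to the first aligned state, fix a solution $\psi$ with which it is aligned, and restart the clock. The remaining time $u$ lies in $[T_0/2,T_0]$. Let $E_t$ be the event that $\beta_0,\dots,\beta_t\le1/4$.

The hypotheses give $Cd^2w^2/\varepsilon\le N\le1/\nu$, and hence $4T_0/\varepsilon\le\nu^{-6}$. Since $N\ge C\log(1/\nu)$, Lemma 6 yields

$$\mathbb P(E_u^c)\le T_0e^{-c_1N}\le\varepsilon/4,\qquad \mathbb E[\beta_t\mathbf 1_{E_t}]\le2^{-t}+4d\nu .$$

By Lemma 7, each row satisfies

$$\mathbb E[b_{t+1}\mathbf 1_{E_{t+1}}]\le(1-\kappa)\,\mathbb E[b_t\mathbf 1_{E_t}]+2\nu(2^{-t}+4d\nu).$$

Solving this recursion, with $\kappa\le1/4$ and $\nu\le1/8$, gives

$$\mathbb E[b_u\mathbf 1_{E_u}]\le2e^{-\kappa u}+\frac{32wd}{N}.$$

Let $W$ be the sum of $b_u$ over all $d|\Sigma|$ rows. For large $C$, we have $\mathbb E[W\mathbf 1_{E_u}]\le\varepsilon/2$.

On any prompt, the policy slips with probability at most $W$, so $\mathrm{Err}\le W$. Adding the two exceptional probabilities proves $\mathbb E\,\mathrm{Err}(\theta_{T_0})\le\varepsilon$.

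If $W<1/2$, greedy decoding follows $\psi$ on every prompt. By Markov's inequality, the total probability that this fails is at most $\varepsilon/2+\varepsilon\le2\varepsilon$. □

## E PROOF OF THE LOWER BOUNDS

We use the binary notation of Appendix C, without the hypotheses of Theorem 1. Let $\varphi_j^0$ be the maps defining $\chi_{S_0}$, and put $K=S\triangle S_0$. Define

$$m_{j,s}=\varphi_j^0(s)\sum_a a\,\pi_j(a\mid s),\qquad r_j=\frac12\sum_{s}\varphi_j(s)\sum_a a\,\pi_j(a\mid s).$$

Initially every $m_{j,s}$ equals $1$. For $j\in K$ we have $r_j=(m_{j,1}-m_{j,-1})/2$. Moreover,

$$\mathrm{Acc}=\frac{1+\prod_jr_j}{2},\qquad \rho_j=(1-\nu)\big((1-\nu)\bar\rho_j+\nu r_j\big). \tag{9}$$

### E.1 Infinite batch

Suppose that all $p_j$ are uniform and that $m_{j,1}=m_{j,-1}$ for $j\in K$, as holds initially. Then $r_j=\rho_j=0$ on $K$. Since $|K|\ge2$, every $A_j$ vanishes, and (5) gives $Q_j=\mu_j$.

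The update therefore only replaces $p_j,\pi_j$ by $\tilde p_j,\tilde\pi_j$, which preserves both assumptions. By (9), the accuracy remains $1/2$. This proves part iii).

### E.2 A chain without rewards

Choose disjoint sets $K_1,K_2\subseteq K$, each of size $\lfloor k/2\rfloor\ge k/3$. For $B\in\{K_1,K_2\}$, write

$$\rho_B=\prod_{j\in B}\rho_j,\qquad r_B=\prod_{j\in B}r_j.$$

The *neutral chain* on $B$ runs the same procedure on the positions in $B$, but accepts each sequence by an independent fair coin. In part i), its prompts stay uniform and we set $\lambda=1$.

**Lemma 8.** *Condition on the coins of the neutral chain. In part ii), assume that each of the first $T$ rounds accepts at least $N/4$ sequences. Then, at every time $t\le T$,*

$$\mathbb E\,r_B^2\le\delta^3,\qquad \mathbb E\,\rho_B^2\le\delta^3 .$$

*Proof.* Given the coins, different positions evolve independently. Since $|B|\ge k/3$, it suffices to bound $\mathbb Er_j^2$ and $\mathbb E\rho_j^2$ by $1-\lambda/6$ for each $j\in B$.

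The prompts of the neutral chain evolve independently of its CoT steps. Condition on the prompts as well. The two rows at position $j$ then evolve independently, and each refit of a row multiplies the mean of $m_{j,s}$ by $1-\nu$. Both conditional means stay nonnegative. It follows that $\mathbb E[m_{j,1}m_{j,-1}]\ge0$, and hence $\mathbb Er_j^2\le1/2$.

With fixed prompts, $\rho_j=(1-\nu)r_j$, which completes that case.

With self-generated prompts, condition on the coins only. Equation (9) and convexity give

$$1-\rho_j^2\ge\nu+(1-\nu)^2(1-\bar\rho_j^{\,2}).$$

Also, $\bar\rho_j'$ is the average of $n$ independent signs with mean $\rho_j$. So $1-(\bar\rho_j')^2$ has conditional mean $(1-1/n)(1-\rho_j^2)$. Writing $\eta_t$ for the mean of $1-\rho_j^2$ at time $t$, we obtain

$$\eta_0=1,\qquad \eta_{t+1}\ge\nu+(1-2\nu)(1-4/N)\,\eta_t .$$

Induction gives the two bounds

$$\eta_t\ge\frac{N\nu}{2N\nu+4}\ge\frac{\min(1,N\nu)}6,\qquad \eta_t\ge\frac12\Big(1-\frac4N\Big)^t\ge\frac12e^{-8T/N}.$$

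Thus $\eta_t\ge\lambda/6$. □

### E.3 Coupling with the true chain

Each of $K_1$ and $K_2$ hides the reward from the other. Let $\tau$ be the first time at which the true chain has $|\rho_{K_1}|>\delta$ or $|\rho_{K_2}|>\delta$.

Fix $B\in\{K_1,K_2\}$ and a time before $\tau$. Given the past and the pairs of a generated sequence on $B$, its acceptance probability is

$$\frac12\Big(1+\prod_{j\in B}\sigma_j\prod_{j\notin B}\rho_j\Big).$$

This is within $\delta/2$ of $1/2$, because the complement of $B$ contains the other set.

While the true and neutral states agree on $B$, give the two chains the same pairs on $B$, and maximally couple each acceptance with a fair coin. After a disagreement, or from time $\tau$ on, let the neutral chain run independently. It then has the correct law. It agrees with the true chain on $B$ through time $\min(\tau,T)$, except with probability $TN\delta/2$. Construct this coupling for both sets $B$.

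In part ii), Hoeffding's inequality shows that each neutral chain violates the assumption of Lemma 8 with probability at most $Te^{-N/8}$. Part i) needs no such assumption. When Lemma 8 applies, Markov's inequality shows that a neutral chain has $|\rho_B|>\delta$ or $|r_B|>\delta$ at some time $t\le T$ with probability at most $2(T+1)\delta\le4T\delta$.

Outside all these events, the true chain agrees with both neutral chains through time $\min(\tau,T)$, and their products $\rho_B$ never exceed $\delta$ in absolute value. This forces $\tau>T$. By (9),

$$\big|\mathrm{Acc}(\theta_t)-\tfrac12\big|\le|r_{K_1}|\le\delta\qquad\text{for all }t\le T .$$

The total exceptional probability is at most $TN\delta+8T\delta\le9TN\delta$ in part i), with an additional $2Te^{-N/8}$ in part ii). This proves Theorem 2. □
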